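\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vol}{vol}

\title{Gradientless Localization:\\ The Optimal Number of Comparisons for Convex,\\ Quasi-Convex and Quasar-Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
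\maketitle

\begin{abstract}
A comparison-based method minimizes $f:\R^n\to\R$ by asking only which of two points has the smaller value. We determine, up to a constant factor, how many such questions are needed at high accuracy when no smoothness or conditioning is assumed. Suppose that the acceptable points include a ball of radius $r$ whose center is within distance $R$ of the start. We give a randomized algorithm that finds an acceptable point with
\[
O\Big(n^2\log\Big(1+\frac{R^2}{nr^2}\Big)\Big)
\]
comparisons for \emph{every} semistrictly quasi-convex objective, continuous or not. The same algorithm reaches accuracy $\epsilon$ on every $G$-Lipschitz $\gamma$-quasar-convex objective, with $r=\gamma\epsilon/G$, although the sublevel sets of such functions need not be convex. We prove a matching lower bound of $\Omega(n^2\log(R/r))$ for $R/r\ge n^{C}$, which holds for randomized algorithms and convex objectives. For objectives of latent dimension $k$, both bounds hold with $k$ in place of $n$, and the ambient dimension does not appear. The main tool is an online experimental design that measures a cutting plane with an amortized constant number of bits per coordinate.
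\end{abstract}

\section{Introduction}

We study the minimization of a function $f:\R^n\to\R$ that can be accessed only by comparing its values at two points. This is the information used by direct search and by rank-based evolution strategies, and it is all that is available when feedback comes as preferences. A method of this kind is unaffected by increasing transformations of $f$, so its natural domain is a class of functions defined by their level sets. In one dimension, Fibonacci search \cite{Kie53} minimizes every unimodal function with an optimal $\Theta(\log(R/r))$ comparisons. We ask for the corresponding theorem in $n$ dimensions.

The GradientLess Descent (GLD) algorithms of Golovin, Karro, Kochanski, Lee, Song and Zhang \cite{GLD} handle increasing transformations of smooth and strongly convex functions, as does Random Pursuit \cite{SMG13}. For condition number $Q$, GLD uses $\widetilde O(nQ\log(R/\epsilon))$ evaluations, and $n$ improves to $k\log n$ when $f$ has latent dimension $k$. Its authors point out that this covers a subclass of the quasi-convex functions, and they propose adapting the shape of the sampling distribution. Their lower bound concerns a single step drawn from a rotationally symmetric distribution. It does not say what general comparison-based methods can achieve.

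Much of the later progress assumes smoothness. For smooth convex functions, Karabag, Neary and Topcu \cite{KNT21} use $\widetilde O(n^4)$ comparisons, and Zhang and Li \cite{ZL24} use $\widetilde O(n^2)$. Richt\'arik and Mahran \cite{RM26} obtain an accelerated rate at moderate accuracy. At high accuracy their bound is $O(n^2\log A\log(nA))$, where $A$ is the inverse relative error.

Without smoothness, the main results use other oracles. Improving on Nemirovski and Yudin \cite{NY83}, Protasov \cite{Pro96} minimizes a convex function deterministically with $O(n^2\log n\log(1/\epsilon))$ exact values. Lee, Sidford and Vempala \cite{LSV18} obtain $n^2\,\mathrm{polylog}(nR/r)$ from evaluation and membership queries. For star-convex functions, Lee and Valiant \cite{LV16} give an algorithm polynomial in $n$ and $\log(1/\epsilon)$. It needs no Lipschitz assumption, but it uses function values.

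Lower bounds that are nearly quadratic in the dimension are recent. For exact values they were proved by Kerger \cite{Ker26} for deterministic algorithms and by Zhang, Zhang, Qi and Lin \cite{ZZQL26} for randomized ones. Dorn et al.\ \cite{Dorn26} prove a bound of $\Omega(n\min\{n,\sqrt A\})$ for smooth functions. These bounds apply to comparisons, but they stop growing at $n^2$, however small the error is required to be.

\subsection{Our contributions}

We give one algorithm for all of the convex, quasi-convex and quasar-convex settings, and show that it is optimal at high accuracy.

\begin{theorem}[Informal restatement of Theorems~\ref{thm:lower} and~\ref{thm:main} and Corollary~\ref{cor:latent}]
Let $f$ be semistrictly quasi-convex, or an increasing transformation of a Lipschitz quasar-convex function, with outer radius $R$ and inner radius $r$. Then $O(n^2\log(1+R^2/(nr^2)))$ comparisons suffice to find an acceptable point with constant probability. For $R/r\ge n^C$, the randomized comparison complexity of each class, and of the Lipschitz convex functions, is
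\[
\Theta\big(n^2\log(R/r)\big).
\]
For functions of latent dimension $k$, the same statements hold with $k$ in place of $n$.
\end{theorem}

The upper bound is of order $n(R/r)^2$ at low accuracy and $n^2\log(R/r)$ at high accuracy. In both regimes it is $n$ times the classical number of subgradient calls for Lipschitz convex functions \cite{NY83}. In this sense $O(n)$ one-bit answers replace an exact subgradient, with no logarithmic loss. At high accuracy, passing from convex functions to the two larger classes costs only a constant factor.

\begin{table}[t]
\caption{Query bounds at high accuracy, where $L=\log(nR/r)$.}
\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Oracle & Functions & Queries\\ \hline
\cite{GLD} & comparisons & smooth, strongly convex & $\widetilde O(nQL)$\\ \hline
\cite{ZL24,RM26} & comparisons & smooth convex & $O(n^2L^2)$\\ \hline
\cite{Pro96} & exact values & convex & $O(n^2L\log n)$\\ \hline
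\cite{LSV18} & values, membership & convex & $n^2\,\mathrm{poly}(L)$\\ \hline
\cite{LV16} & values & star-convex & $\mathrm{poly}(n,L)$\\ \hline
\cite{Dorn26} & exact values & smooth convex & $\Omega(n^2)$\\ \hline
This paper & comparisons & semistrictly quasi-convex & $\Theta(n^2L)$\\ \hline
This paper & comparisons & Lipschitz quasar-convex & $\Theta(n^2L)$\\ \hline
\end{tabular}
\end{center}
\end{table}

The main difficulty is precision. A cutting-plane method needs about $n\log(R/r)$ cuts, so we can afford only $O(1)$ bits for each coordinate of each cut. Such a coarse cut is accurate on the bulk of the remaining region. However, the minimizer may lie in a distant corner, as the vertices of a simplex do, and there the rounding error is about $\sqrt n$ times too large. The usual remedy is to spend $\log n$ more bits per coordinate.

We instead measure each cut along directions that point at the corners. A measurement is cheap if the cut nearly passes through the corner. If it does not, the measurement is expensive, but it removes that corner from consideration. We charge this cost to a sum of mutual informations, one for each distance scale. The sum is only $O(n)$, because distant corners are few.

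All of our results concern the number of exact comparisons. We make no claim about running time or numerical precision.

\section{Preliminaries}

Throughout, $n\ge2$, logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. We write $\cB(x,r)$ for the closed Euclidean ball and $\|b\|_S=\sqrt{b^\top Sb}$. A comparison of $x$ and $y$ returns the sign of $f(x)-f(y)$. All functions are Borel.

A function is \emph{semistrictly quasi-convex} if its sublevel sets are convex and $f(y)<f(x)$ implies $f(z)<f(x)$ for every $z$ strictly between $x$ and $y$. Every convex function has this property. The second condition excludes plateaus above the minimum, which would allow a function to be constant outside a tiny hidden ball.

For $\gamma\in(0,1]$, a function $F$ is \emph{$\gamma$-quasar-convex} about its minimizer $x^*$ if
\[
F(x+\lambda(x^*-x))\le F(x)-\gamma\lambda\,(F(x)-F(x^*))\qquad\text{for all }x\in\R^n,\ \lambda\in[0,1].
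\]
The case $\gamma=1$ is star-convexity; see \cite{HSS20}.

\begin{definition}\label{def:instance}
Let $0<r\le R$. An \emph{$(R,r)$-instance} consists of $f:\R^n\to\R$, a point $x^*$ with $\|x^*\|\le R$, and a target set $\cT$, of one of two types.
\begin{itemize}
\item[(Q)] $f$ is semistrictly quasi-convex, and $\cT=\{f\le\tau\}$ is a sublevel set containing $\cB(x^*,r)$.
\item[(S)] $f$ is a strictly increasing transformation of a $G$-Lipschitz function $F$ that is $\gamma$-quasar-convex about $x^*$, and $\cT=\{F\le F(x^*)+\epsilon\}$ with $\gamma\epsilon/G\ge r$.
\end{itemize}
An algorithm is given only $n$, $R$, $r$ and comparison access to $f$. It must output a point of $\cT$.
\end{definition}

We design our algorithms in an intermediate model, a version of the inner-product oracle of Basu, Jiang, Kerger and Molinaro \cite{BJKM23}.

\begin{definition}\label{def:sign}
A \emph{sign oracle with margin $r$} for $x^*$ works as follows. When the algorithm \emph{visits} a point $m$, the oracle either halts the process or picks a hidden vector $g\ne0$ with
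\[
\ip{g}{m-x^*}\ge r\|g\|.
\]
Its choice may be random and may depend on the past, but not on coins that the algorithm has yet to toss. Until the next visit, a \emph{query} $v\in\R^n$ returns $\one\{\ip gv>0\}$. The \emph{cost} of a run is the number of visits plus the number of queries.
\end{definition}

Let $d=n+1$ and $\bar y=(1,y)\in\R^d$, so that affine functions on $\R^n$ have the form $\ip{a}{\bar y}$. For a distribution $q$ on $\R^n$ let $\Sigma_q=\E_q\,\bar y\bar y^\top$. For a distribution $\pi$ on $\R^d$ let $\Sigma_\pi=\E_\pi\,vv^\top$.

\section{Analysis of Comparison Steps}\label{sec:analysis}

We first show that comparisons simulate a sign oracle. We then show how to estimate a cut from signs, and how to choose the directions along which it is measured. The proofs are in Appendix~\ref{app:analysis}.

\subsection{Step Size}

To simulate a visit to $m$, fix an integer $J\ge3$ and draw three independent objects:
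\begin{itemize}
\item a point $x$, uniform in $\cB(m,r/8)$;
\item a step size $h=2^{-j}r$, with $j$ uniform in $\{J,\dots,2J\}$;
\item a matrix $B=I+\frac{r}{16n(\|m\|+R)}\Gamma$, where $\Gamma$ has independent entries uniform in $[-1,1]$.
\end{itemize}
We call $(x,h,B)$ a \emph{probe}. It answers the query $v=0$ with $0$, and any other query with the single comparison
\[
\mathrm{ans}(v)=\one\big\{f(x+hBv/\|Bv\|)>f(x)\big\}.
\]

\begin{lemma}\label{lem:probe}
For every $\delta>0$ there is $J=J(n,R,r,\|m\|,\delta)$ such that the following holds on every $(R,r)$-instance. On the event $x\notin\cT$ there is a vector $g=g(x,h,B)\neq 0$ with $\ip g{m-x^*}\ge\frac r2\|g\|$, and for every fixed $v$,
\[
\Pr\big[x\notin\cT\text{ and }\mathrm{ans}(v)\ne\one\{\ip gv>0\}\big]\le\delta.
\]
\end{lemma}

Decreasing $\delta$ costs no additional comparisons. The random scale is needed only for type (S). A Lipschitz function can be far from affine at any prescribed scale, but not at most scales. This is the quantitative differentiation principle of Dorronsoro \cite{Dor85}.

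\subsection{Measuring a Cut}

The next lemma estimates a cut using directions sampled from a distribution $\pi$. The error is small in the directions that $\pi$ covers, and the cost is governed by the logarithm of the cut's value at a typical sample of $\pi$.

\begin{lemma}\label{lem:measure}
Fix $\sigma,\eta\in(0,1)$ and $C_0\ge1$. Let $q$ be a distribution on $\R^n$ with mean $m$ and nonsingular covariance. Let $\pi$ be a distribution on $\R^d$ with $\Sigma_\pi\succ0$ and $v^\top\Sigma_\pi^{-1}v\le C_0d$ on its support. During a visit to $m$, a randomized procedure $\textsc{Measure}(q,\pi)$ returns $b\in\R^d$ with the following properties, conditionally on $g$. There is a nonrandom $a\in\R^d$ such that $\ip a{\bar y}$ is a positive multiple of $\ip g{y-m}$, and
\begin{enumerate}
\item[(i)] $\sigma/5\le\|a\|_{\Sigma_q}\le\sigma$, and always $\|b-a\|_{\Sigma_q}\le2\eta$;
\item[(ii)] $\E\,(b-a)(b-a)^\top\preceq\eta^2\Sigma_\pi^{-1}/d$;
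\item[(iii)] the expected number of queries is at most $C'd\,\big(1+\E_b\,\E_{v\sim\pi}\log(1+|\ip bv|)\big)$, where $C'$ depends only on $\eta$ and $C_0$.
\end{enumerate}
\end{lemma}

\subsection{Choosing the Sampling Directions}

Let $b_0,b_1,\dots\in\R^d$ be any sequence; in the algorithm these are the estimated cuts. With $\rho=1-1/d$, define norms and their balls by
\begin{equation}\label{eq:U}
U_0(v)=\sqrt d\,\|v\|,\qquad U_{t+1}(v)=\rho\big(U_t(v)+|\ip{b_t}v|\big),\qquad K_t=\{v:U_t(v)\le d\}.
\end{equation}
Thus $K_t$ consists of the vectors on which the recent cuts are bounded on average. We will show that the lifted minimizer stays within a constant multiple of $K_t$ on average, so cuts need to be accurate only on $K_t$.

A distribution on $K_t$ that maximizes $\log\det\Sigma_\pi$ covers all of $K_t$, by the Kiefer--Wolfowitz theorem \cite{KW60}. This alone gives no control of the cost, so we add an information term. For $M\succeq0$, let
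\[
\mathcal I_\pi(M)=I(V;M^{1/2}V+Z),\qquad V\sim\pi,\quad Z\sim\cN(0,I)\text{ independent},
\]
be the mutual information of a Gaussian channel, and let $\mathcal J(\pi,M)=\sum_{k\ge0}\mathcal I_\pi(4^{-k}M)$. Set $M_0=I$ and $M_{t+1}=\rho^4(M_t+b_tb_t^\top)$. The \emph{design} $\pi_t$ is a maximizer, over distributions on $K_t$, of
\begin{equation}\label{eq:design}
\Psi_t(\pi)=\log\det\Sigma_\pi+\mathcal J(\pi,M_t)-3\,\E_\pi U_t .
\end{equation}
It depends only on $b_0,\dots,b_{t-1}$.

\begin{theorem}\label{thm:design}
The designs exist, and there are absolute constants $C_0,C$ such that for every sequence $(b_t)$ the following hold.
\begin{enumerate}
\item[(i)] $v^\top\Sigma_{\pi_t}^{-1}v\le C_0\,U_t(v)^2/d$ for all $t$ and all $v\in\R^d$.
\item[(ii)] For every $T\geq 0$ and every $S\succ0$ with $\tr S\le d$,
\[
\sum_{t<T}\E_{v\sim\pi_t}\log(1+|\ip{b_t}v|)\le C\Big(T+d+\log\det S^{-1}+\sum_{t<T}\|b_t\|_S\Big).
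\]
\end{enumerate}
\end{theorem}

Part (i) says that the design covers $K_t$. Part (ii) bounds the total cost even when $b_t$ is chosen after $\pi_t$ is known. Only the analysis uses $S$, which will describe a neighborhood of the minimizer.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C$ such that the following holds whenever $R/r\ge n^C$. There is a family of Lipschitz convex $(R,r)$-instances, each of both types (Q) and (S), such that any randomized algorithm that solves each of them with probability at least $1/2$ needs at least $cn^2\log(R/r)$ comparisons in the worst case.
\end{theorem}

Counting possible outputs gives only $n\log(R/r)$. Our hard functions are maxima of hidden affine functions, as in \cite{NY83,Ker26}, arranged so that the minimizer encodes the average of the hidden slopes. Every boundary between outcomes of a comparison involves at most two slopes. A determinant inequality then shows that the average cannot be located without learning $\Omega(n^2\log(R/r))$ bits about the slopes themselves.

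\section{Gradientless Algorithms}\label{sec:algorithms}

We give two algorithms for a sign oracle with margin $r$ and $\|x^*\|\le R$, and then combine them with Lemma~\ref{lem:probe}. The proofs are in Appendix~\ref{app:algorithms}.

\subsection{Descent with Random Directions}

At low accuracy, isotropic sampling is enough. Start at $m_0=0$. Visit $m_t$, query $v_t\sim\cN(0,I)$, and set
\begin{equation}\label{eq:descent}
m_{t+1}=m_t-\tfrac r{2n}\,s_tv_t,
\end{equation}
where $s_t=1$ if the answer is $1$ and $s_t=-1$ otherwise. This is the normalized descent step of Saha, Koren and Mansour \cite{SKM21}.

\begin{lemma}\label{lem:descent}
The expected cost of iteration \eqref{eq:descent} until the oracle halts is at most $1+4nR^2/r^2$.
\end{lemma}

\subsection{Localization with Designed Directions}

At high accuracy we use a soft version of the center-of-gravity method. Algorithm~\ref{alg:loc} maintains a log-concave density $q_t$ and penalizes each cut through the convex function
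\[
\phi(s)=s+|s|/4.
\]
The absolute value guarantees progress even when the cut passes close to the minimizer. The linear term gives additional progress when the cut passes far from it, and this keeps the minimizer near $K_t$.

\begin{algorithm}[t]
\caption{Gradientless Localization}\label{alg:loc}
\KwIn{$n$, $R$, $r$, a sign oracle, and small absolute constants $\sigma,\eta$ for \textsc{Measure}}
Rescale space so that $r^2+R^2/n=1$, and set $q_0=\cN(0,I)$\;
\For{$t=0,1,2,\dots$}{
Visit the mean $m_t$ of $q_t$\;
\textbf{Design:} compute $\pi_t$ from $b_0,\dots,b_{t-1}$ by maximizing \eqref{eq:design}\;
\textbf{Measurement:} $b_t=\textsc{Measure}(q_t,\pi_t)$\;
\textbf{Update:} $q_{t+1}(y)\propto q_t(y)\exp(-\phi(\ip{b_t}{\bar y}))$\;
}
\end{algorithm}

\begin{theorem}\label{thm:loc}
For suitable absolute constants $\sigma,\eta$, the expected cost of Algorithm~\ref{alg:loc} until the oracle halts is at most $Cn^2\big(1+\log(1+R^2/(nr^2))\big)$.
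\end{theorem}

The comparison algorithm runs one of these two methods with margin $r/2$ and a fixed budget. It simulates each visit by a fresh probe and outputs the best of the probe points $x$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, on every $(R,r)$-instance, makes at most
\[
Cn^2\log\Big(1+\frac{R^2}{nr^2}\Big)
\]
comparisons and outputs a point of $\cT$ with probability at least $4/5$.
\end{theorem}

Taking the best of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$. By Theorem~\ref{thm:lower}, the bound is optimal for $R/r\ge n^C$.

\subsection{Low Rank Structure}

A random embedding, in the manner of Wang et al.\ \cite{WZH13}, removes the ambient dimension.

\begin{corollary}\label{cor:latent}
Suppose also that $f(x)=f(Px)$ for an unknown orthogonal projection $P$ of rank at most $k$. Then $Ck^2\log(1+R^2/(kr^2))$ comparisons suffice with probability at least $3/4$. If $k$ is unknown, an anytime algorithm holds a point of $\cT$ after this many comparisons, with the same probability. For $2\le k\le n$ and $R/r\ge k^C$, the bound is optimal up to a constant factor.
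\end{corollary}

For the functions studied in \cite{GLD}, take $r=\epsilon/\sqrt Q$. We obtain $\|P(x-x^*)\|\le\epsilon$ after $O(k^2\log(1+QR^2/(k\epsilon^2)))$ comparisons. This bound is logarithmic in $Q$ and independent of $n$.

\section{Conclusion}

At high accuracy, minimization from comparisons has complexity $\Theta(n^2\log(R/r))$, whether the objective is convex, semistrictly quasi-convex, or Lipschitz and quasar-convex. The upper bound rests on a principle that may be useful in other limited-information settings: with suitably chosen measurement directions, a cutting-plane method needs only a constant number of bits per coordinate of each cut.

Several questions remain open. We do not know whether the design \eqref{eq:design} can be approximated in polynomial time. Our probes use extremely small steps, so the analysis does not cover inexact comparisons. Finally, our upper bound holds at every accuracy, but we match it up to a constant only when $R/r\ge n^C$.

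\appendix

\section{Proofs of Section~\ref{sec:analysis}}\label{app:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
For each type we construct, on the event $x\notin\cT$, a vector $g_0=g_0(x,h)$ with two properties.
\begin{enumerate}
\item[(a)] $\|g_0\|\le1$ and $\ip{g_0}{x-x^*}\ge3r/4$.
\item[(b)] Fix $\theta>0$ and a unit vector $u$. Consider the event that $x\notin\cT$, that $|\ip{g_0}u|>\theta$, and that $\one\{f(x+hu)>f(x)\}\ne\one\{\ip{g_0}u>0\}$. Its probability tends to $0$ as $J\to\infty$, uniformly in $u$ and in the instance.
\end{enumerate}

We first show that these suffice. Put $g=B^\top g_0$. Since $\|B-I\|\le\frac r{16(\|m\|+R)}\le\frac1{16}$, we have $\|g\|\le\frac{17}{16}$ and
\[
\ip g{m-x^*}\ge\big(\tfrac34-\tfrac18-\tfrac1{16}\big)r>\tfrac r2\|g\|.
\]
Property (a) also gives $\|g_0\|\ge\frac{5r}{8(\|m\|+R)}$. Take $\|v\|=1$. Some product $|g_{0,i}v_j|$ is at least $\|g_0\|/n$. Hence, given $(x,h)$, the variable $\ip{g_0}{Bv}$ has a density bounded in terms of $n,R,r,\|m\|$. So we can choose $\theta$ such that $u=Bv/\|Bv\|$ satisfies $|\ip{g_0}u|\le\theta$ with probability at most $\delta/2$. Now condition on $B$, and choose $J$ so that the probability in (b) is at most $\delta/2$.

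\emph{Type (Q).} Let $x\notin\cT$. The convex set $L_x=\{f\le f(x)\}$ contains $\cB(x^*,r)$. Every point $x'$ beyond $x$ on the ray from $x^*$ has $f(x')\ge f(x)>f(x^*)$ by quasi-convexity, and then $f(x')>f(x)$ by semistrictness. So $x$ is on the boundary of $L_x$. Let $g_0$ be a measurably chosen unit outer normal there. Then (a) holds.

If $\ip{g_0}u>0$, then $f(x+hu)>f(x)$. Applying this also to $-u$, we see that the event in (b) implies both $f(x+hu)>f(x)$ and $f(x-hu)>f(x)$. Two points with this property on a line parallel to $u$ are less than $h$ apart. Otherwise, a step of length $h$ from the worse point towards the better one could not increase $f$. By Fubini's theorem the event has probability at most $C_nh/r\le C_n2^{-J}$, where $C_n$ depends only on $n$.

\emph{Type (S).} We may assume $f=F$ and $G=1$. Let $\psi$ be a smooth probability density supported in the unit ball, let $\psi_h=h^{-n}\psi(\cdot/h)$, and put $g_0=(\nabla F*\psi_h)(x)$. Wherever $F$ is differentiable, $\ip{\nabla F(z)}{z-x^*}\ge\gamma(F(z)-F(x^*))$. If $x\notin\cT$ and $\|z-x\|\le h$, this gives $\ip{\nabla F(z)}{x-x^*}\ge r-2h\ge3r/4$. Averaging over $z$ proves (a).

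For (b), multiply $F-F(m)$ by a cutoff to obtain a compactly supported Lipschitz function $\tilde F$ that equals $F-F(m)$ on $\cB(m,r)$ and has $\int\|\nabla\tilde F\|^2\le C_nr^n$. The error
\[
\Delta_h(x)=\frac{\tilde F(x+hu)-\tilde F(x)}h-\ip{(\nabla\tilde F*\psi_h)(x)}u
\]
is obtained from $\tilde F$ by the Fourier multiplier $(e^{ih\ip\xi u}-1)/h-i\ip\xi u\hat\psi(h\xi)$. Since $|\hat\psi(\xi)-1|\le\|\xi\|$ and $|\hat\psi(\xi)|\le C_n/\|\xi\|$, its modulus is at most
\[
C_n\|\xi\|\min\{h\|\xi\|,\ (h\|\xi\|)^{-1}\}.
\]
The squares of these bounds sum to at most $C_n\|\xi\|^2$ over $h=2^{-j}r$, $j\in\mathbb Z$. Plancherel's theorem therefore gives $\E\,\Delta_h(x)^2\le C_n/J$. The event in (b) implies $|\Delta_h(x)|>\theta$, so its probability is at most $C_n/(J\theta^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
The procedure has three steps.

\emph{Step 1: normalization.} Let $u_1,\dots,u_n$ be the columns of the symmetric square root of the covariance of $q$. Using $n$ queries, change their signs so that all $z_i=\ip g{u_i}$ are nonnegative. One query then decides any inequality $z_i>\theta z_j$. Let $z_{(1)}\ge\dots\ge z_{(n)}$ be the sorted values. Linear-time selection \cite{BFPRT} on successively halved lists finds the indices of all $z_{(2^j)}$ with $O(n)$ queries. Grouping terms dyadically shows that
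\[
\|z\|^2\le s^2:=\sum_{2^j\le n}2^jz_{(2^j)}^2\le2\|z\|^2.
\]
With $O(\log^2n)$ more queries, bisection finds each ratio $z_{(2^j)}/z_{(1)}$ to within $1/(4\sqrt n)$. This determines a number $\nu$ within $1/2$ of $s/z_{(1)}\ge1$. Let $w=2\nu u_i/\sigma$, where $z_i=z_{(1)}$. Then $\|z\|\le\sigma\ip gw\le5\|z\|$. Define $a$ by
\[
\ip a{(v_0,v')}=\frac{\ip g{v'-v_0m}}{\ip gw},\qquad(v_0,v')\in\R\times\R^n.
\]
Then $\|a\|_{\Sigma_q}=\|z\|/\ip gw\in[\sigma/5,\sigma]$. The single query $v'-v_0m-\theta w$ decides whether $\ip a{(v_0,v')}>\theta$.

\emph{Step 2: directions.} Draw $(v_1,\dots,v_{2d})$ with density proportional to $\det H_0$ with respect to $\pi^{\otimes2d}$, where $H_0=\sum_{i\le2d}v_iv_i^\top$. This is the volume-rescaled sampling of \cite{DWH22}; we derive the two properties that we need. Write $(j)_i=j(j-1)\cdots(j-i+1)$. By the Cauchy--Binet formula, a sum of $vv^\top$ over $j$ \emph{independent} samples of $\pi$ has expected determinant $(j)_d\det\Sigma_\pi$ and expected adjugate $(j)_{d-1}\adj\Sigma_\pi$. Hence
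\begin{equation}\label{eq:vol}
\E\,H_0^{-1}\preceq\frac{(2d)_{d-1}}{(2d)_d}\,\Sigma_\pi^{-1}=\frac{\Sigma_\pi^{-1}}{d+1}.
\end{equation}
Since $\det(X+vv^\top)=\det X+v^\top(\adj X)v$, the same identities show that each $v_i$ has marginal density $(d+v^\top\Sigma_\pi^{-1}v)/(2d)\le C_0$ with respect to $\pi$.

Let $v_{2d+1},\dots,v_{3d}$ be the columns of $(d\Sigma_q)^{1/2}$, and put $H=\sum_{i\le3d}v_iv_i^\top=H_0+d\Sigma_q$.

\emph{Step 3: rounding.} Draw independent uniform $\xi_i\in[0,1)$. Find the integer $\lceil\ip a{v_i}/\eta-\xi_i\rceil$ by doubling and bisection, using $O(\log(2+|\ip a{v_i}|/\eta))$ queries, and let $\alpha_i$ be $\eta$ times this integer. Given the directions, the errors $\zeta_i=\alpha_i-\ip a{v_i}$ are independent, have mean zero, and satisfy $|\zeta_i|\le\eta$. Return the least-squares estimate $b=H^{-1}\sum_i\alpha_iv_i$.

The error is $e=b-a=H^{-1}\sum_i\zeta_iv_i$. It satisfies $d\|e\|_{\Sigma_q}^2\le\|e\|_H^2\le\sum_i\zeta_i^2\le3d\eta^2$, which proves (i). Also $\E\,ee^\top\preceq\eta^2\E H^{-1}\preceq\eta^2\E H_0^{-1}$, so \eqref{eq:vol} proves (ii).

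For (iii), the last $d$ directions have $\sum\ip a{v_i}^2=d\|a\|_{\Sigma_q}^2\le d$, so they cost at most $C'd$ in total. The others have expected total cost at most $C'd(1+\E_\pi\log(1+|\ip av|))$, by the bound on their marginal densities. Finally,
\[
\E_\pi\log(1+|\ip av|)\le\E_\pi\log(1+|\ip bv|)+\|e\|_{\Sigma_\pi},
\]
and $\E\|e\|_{\Sigma_\pi}^2\le\eta^2$ by (ii).
\end{proof}

The proof of Theorem~\ref{thm:design} uses the following bounds on the information term.

\begin{lemma}\label{lem:info}
Let $V\sim\pi$ be bounded. Then $\mathcal J(\pi,M)$ is nonnegative, concave in $\pi$, and nondecreasing and subadditive in $M$. For an absolute constant $C_1$,
\[
\mathcal J(\pi,M)\le\E\|V\|_M^2,\qquad\mathcal J(\pi,bb^\top)\le C_1\sqrt{\E|\ip bV|}.
\]
If $\pi$ is supported on $K_t$, then $\mathcal J(\pi,M_t)\le(1+C_1)d$.
\end{lemma}

\begin{proof}
Mutual information is nonnegative and concave in the input law. Two Gaussian channels with matrices $M,M'$ and independent noises have a sufficient statistic that is equivalent to the channel with matrix $M+M'$. Their outputs are independent given $V$. This gives monotonicity and subadditivity. The Gaussian capacity bound $\mathcal I_\pi(M)\le\frac12\E\|V\|_M^2$, summed over $k$, gives the first inequality.

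Next let $X$ be a real random variable with $\E|X|=\mu$, and let $N$ be the integer nearest to $X$. Then $\mu':=\E|N|\le2\mu$. Since the geometric law maximizes entropy for a given mean, the entropy of $|N|$ is at most $\log(1+\mu')+\mu'\log(1+1/\mu')\le2\sqrt{\mu'}$. The sign of $N$ adds at most $\min\{1,\mu'\}\le\sqrt{\mu'}$. For an independent standard Gaussian $Z$, we conclude that
\[
I(X;X+Z)\le3\sqrt{\mu'}+I(X;X+Z\mid N)\le3\sqrt{2\mu}+\tfrac12\E(X-N)^2\le C\sqrt\mu.
\]
Taking $X=2^{-k}\ip bV$ and summing over $k$ gives the second inequality.

Finally, $M_t=\rho^{4t}I+\sum_{s<t}\rho^{4(t-s)}b_sb_s^\top$ and $U_t(v)=\rho^t\sqrt d\|v\|+\sum_{s<t}\rho^{t-s}|\ip{b_s}v|$. If $U_t(V)\le d$, then subadditivity and the Cauchy--Schwarz inequality give
\[
\mathcal J(\pi,M_t)\le\rho^{4t}\E\|V\|^2+C_1\sum_{s<t}\rho^{t-s}\sqrt{\E|\ip{b_s}V|}\le d+C_1\sqrt{\frac{\E\,U_t(V)}{1-\rho}}\le(1+C_1)d.\qedhere
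\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
The set $K_t$ is compact and has nonempty interior. On distributions supported in $K_t$, each term of $\mathcal J$ is weakly continuous and the series converges uniformly. Hence $\Psi_t$ is upper semicontinuous and attains a finite maximum, which we call $\Theta_t$. We fix a measurable choice of maximizer $\pi_t$. Necessarily $\Sigma_{\pi_t}\succ0$.

\emph{Part (i).} Let $v\in K_t$, and compare $\pi_t$ with $(1-\lambda)\pi_t+\lambda\delta_v$. By concavity and nonnegativity, the information term of the mixture is at least $(1-\lambda)\mathcal J(\pi_t,M_t)$. Letting $\lambda\downarrow0$, optimality of $\pi_t$ gives
\[
v^\top\Sigma_{\pi_t}^{-1}v\le d+\mathcal J(\pi_t,M_t)+3U_t(v)\le(5+C_1)d.
\]
By homogeneity, (i) holds with $C_0=5+C_1$.

\emph{Part (ii).} We charge the cost of round $t$ to the decrease of $\Theta_t$. Write $b=b_t$ and $\beta_t=(1+b^\top M_t^{-1}b)^{1/2}$.

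\emph{Step 1: the next design is feasible after scaling.} Let $\pi'$ be the law of $\rho V$ for $V\sim\pi_{t+1}$, and let $\mu=\E_{\pi'}|\ip bv|$. Since $U_{t+1}(v)=U_t(\rho v)+|\ip b{\rho v}|$, the distribution $\pi'$ is supported on $K_t$, and $\E_{\pi_{t+1}}U_{t+1}=\E_{\pi'}U_t+\mu$. Scaling lowers the log-determinant by $2d\log(1/\rho)\le3$. By Lemma~\ref{lem:info},
\[
\mathcal J(\pi_{t+1},M_{t+1})=\mathcal J\big(\pi',\rho^2(M_t+bb^\top)\big)\le\mathcal J(\pi',M_t)+C_1\sqrt\mu.
\]
Therefore
\begin{equation}\label{eq:next}
\Theta_{t+1}\le\Psi_t(\pi')+3+C_1\sqrt\mu-3\mu.
\end{equation}

\emph{Step 2: an expensive round forces a loss.} Let $P_k$ and $P_k'$ be the convolutions of $\pi_t$ and $\pi'$ with $\cN(0,4^kM_t^{-1})$, and let $\bar P_k=(P_k+P_k')/2$. Up to an additive constant, the $k$th term of $\mathcal J$ is the differential entropy of the convolution. Its value at $(\pi_t+\pi')/2$ thus exceeds the average of its values at $\pi_t$ and $\pi'$ by $\frac12\KL(P_k\|\bar P_k)+\frac12\KL(P_k'\|\bar P_k)$. The other terms of $\Psi_t$ are concave, and $\Psi_t((\pi_t+\pi')/2)\le\Theta_t$. It follows that
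\begin{equation}\label{eq:strong}
\Psi_t(\pi')\le\Theta_t-\sum_{k\ge0}\KL(P_k'\|\bar P_k).
\end{equation}
For any event $E$, the Donsker--Varadhan inequality with test function $-\one_E$ gives
\[
\KL(P_k'\|\bar P_k)\ge(1-e^{-1})\bar P_k(E)-P_k'(E)\ge\tfrac14P_k(E)-P_k'(E).
\]
Take $E_k=\{v:|\ip bv|>4^k\beta_t\}$. The inner product of $b$ with the $k$th noise vector is symmetric and has standard deviation at most $2^k\beta_t$. By symmetry and by Markov's inequality, respectively,
\[
P_k(E_k)\ge\tfrac12\pi_t(E_k),\qquad P_k'(E_k)\le4^{-k}\mu+2^{-k}.
\]
Combining these with \eqref{eq:next} and \eqref{eq:strong}, we get
\[
\tfrac18\sum_k\pi_t(E_k)\le\Theta_t-\Theta_{t+1}+5+C_1\sqrt\mu-\tfrac53\mu\le\Theta_t-\Theta_{t+1}+C.
\]
For every $v$ we have $\log(1+|\ip bv|)\le\log(2\beta_t)+\log4\sum_k\one_{E_k}(v)$. Also $\det M_{t+1}=\rho^{4d}\beta_t^2\det M_t$. Summing over $t$ yields
\begin{equation}\label{eq:telescope}
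\sum_{t<T}\E_{\pi_t}\log(1+|\ip{b_t}v|)\le CT+(8\log4)(\Theta_0-\Theta_T)+\tfrac12\log\det M_T.
\end{equation}

\emph{Step 3: the endpoints.} On $K_0$ we have $\|v\|^2\le d$, so $\log\det\Sigma_\pi\le0$ and $\Theta_0\le d$. Put $W=d+\sum_{t<T}\|b_t\|_S$. We use the standard inequality
\begin{equation}\label{eq:subadd}
\det(I+X+Y)\le\det(I+X)\det(I+Y)\qquad(X,Y\succeq0).
\end{equation}
Since $M_T\preceq I+\sum_{t<T}b_tb_t^\top$, it gives
\[
\log\det M_T+\log\det S\le\log\det(I+S^{1/2}M_TS^{1/2})\le\tr S+\sum_{t<T}\log(1+\|b_t\|_S^2)\le W.
\]
To bound $\Theta_T$ from below, let $Y\sim\cN(0,S)$. Then $\E\,U_T(Y)\le W$, so the event $U_T(Y)>12W$ has probability at most $1/12$. By Cauchy--Schwarz and the Gaussian fourth moment, this event carries at most half of $\E\ip\theta Y^2$ for every $\theta$. Hence $\frac d{12W}Y\one\{U_T(Y)\le12W\}$ lies in $K_T$ and has second moment matrix at least $\frac{d^2}{288W^2}S$. Using its law as a candidate in \eqref{eq:design},
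\[
\Theta_T\ge\log\det S-d\log288-2d\log(W/d)-3d\ge\log\det S-11W.
\]
Substituting these three bounds in \eqref{eq:telescope} proves (ii).
\end{proof}

The lower bound uses the following determinant inequality.

\begin{lemma}\label{lem:blocks}
Partition the coordinates of $\R^D$ into blocks. Let $H=I+\sum_ju_ju_j^\top$, where each $u_j$ is supported on at most two blocks. Then the diagonal blocks $H_{ii}$ satisfy $\sum_i\log\det H_{ii}\le4\log\det H$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be a uniformly random set of blocks, and write $u_{j,i}$ for the part of $u_j$ in block $i$. Let $X_i$ be the sum of $u_{j,i}u_{j,i}^\top$ over those $u_j$ that meet no block of $\mathcal S\setminus\{i\}$. Define $Y_i$ in the same way using the complement of $\mathcal S$. Then $X_i$ and $Y_i$ have the same law, and they are independent of whether $i\in\mathcal S$. Each $u_j$ meeting block $i$ is counted at least once, so $H_{ii}\preceq I+X_i+Y_i$. By \eqref{eq:subadd}, $\E\log\det(I+X_i)\ge\frac12\log\det H_{ii}$.

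Since $H\succeq I$, we have $\det H\ge\det H_{\mathcal{SS}}$. Dropping the $u_j$ that meet two blocks of $\mathcal S$ gives $\det H_{\mathcal{SS}}\ge\prod_{i\in\mathcal S}\det(I+X_i)$. Take logarithms and expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $R=1$, and assume $r<1/16$. Let $\ell=\lfloor n/2\rfloor$ and $D=\ell^2$. Write points as $(u,w)\in\R^\ell\times\R^\ell$, ignoring one coordinate if $n$ is odd.

\emph{The functions.} For $A\in[0,1]^{\ell\times\ell}$, let $a_i$ be the $i$th row divided by $2\ell$, and let $\bar a=\frac1\ell\sum_ia_i$. Let $\chi(u)=\|u\|^2/2$ for $\|u\|\le1$ and $\chi(u)=\|u\|-1/2$ otherwise. Define
\[
f_A(u,w)=\max_i\Big(\ip{a_i}u+w_i-\frac1\ell\sum_jw_j+\chi(u)\Big).
\]
This function is convex and $2$-Lipschitz. It is at least $\ip{\bar a}u+\chi(u)$, with equality when $w_i=-\ip{a_i}u$ for all $i$. So it has a minimizer of norm at most $1$ with $u=-\bar a$. With $\cT=\{f_A\le\min f_A+2r\}$, it is an instance of both types. The convex function $\ip{\bar a}u+\chi(u)-\min f_A$ equals $\frac12\|u+\bar a\|^2$ on $\cB(-\bar a,\frac12)$. Hence every point of $\cT$ satisfies
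\begin{equation}\label{eq:estimate}
\|u+\bar a\|\le2\sqrt r.
\end{equation}

\emph{A large cell.} Choose $A$ uniformly. By fixing its coins, we may assume that the algorithm is a deterministic ternary tree of depth at most $T$ that succeeds with probability at least $1/2$.

Fix a leaf. This fixes at most $T$ compared pairs. The two maxima in a comparison involve $2\ell$ affine functions of $A$, each depending on one row. Their nonconstant pairwise differences define at most $2D$ hyperplanes, each involving at most two rows. Together with the facets of the cube, this gives at most $N=2D(T+1)$ hyperplanes. They divide the cube into at most $(N+1)^D$ open cells, and the outcomes of these comparisons are constant on each cell. Up to a null set, the inputs reaching the leaf are therefore a union of cells.

Doing this for every leaf partitions the cube, up to a null set, into at most $3^T(N+1)^D$ cells, with a fixed output on each. The cells of volume less than $\frac143^{-T}(N+1)^{-D}$ have total volume at most $1/4$. So there is a cell $P$ with
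\[
\vol(P)\ge\tfrac14\,3^{-T}(N+1)^{-D},\qquad\Pr[\text{success}\mid A\in P]\ge\tfrac14.
\]

\emph{The cell leaves one row uncertain.} Let $A_0$ be the analytic center of $P$, and let $H$ be the Hessian at $A_0$ of the logarithmic barrier of its at most $N$ inequalities. By \cite[Section 8.5.3]{BV04},
\[
\{A:\|A-A_0\|_H<1\}\subseteq P\subseteq\{A:\|A-A_0\|_H\le N\}.
\]
The outer inclusion gives $\vol(P)\le(2N)^D/\sqrt{\det H}$, so $\log\det H\le C(T+D\log N)$.

The facets of the cube contribute a diagonal matrix at least $I$ to $H$. Every other inequality contributes a rank-one term supported on at most two rows. Lemma~\ref{lem:blocks} therefore applies with the rows as blocks, and some $H_{ii}$ has an eigenvalue at most $(\det H)^{4/D}$. Let $\theta\in\R^\ell$ be a corresponding unit eigenvector. By the inner inclusion, we can move row $i$ alone by any amount less than $(\det H)^{-2/D}$ in the directions $\pm\theta$ and remain in $P$. The linear function $\ip\theta{\bar a}$ thus has a range of length $\omega\ge D^{-1}(\det H)^{-2/D}$ on $P$.

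For $A$ uniform in $P$, this function has density at most $D/\omega$. Indeed, $P$ contains the two cones that join any level section to the extreme points of the function. By \eqref{eq:estimate}, success confines $\ip\theta{\bar a}$ to a fixed interval of length $4\sqrt r$. Hence $\frac14\le4\sqrt r\,D^2(\det H)^{2/D}$. Since $\log N\le2\log(2D)+T/D$, we obtain
\[
\log(1/r)\le C'\,(T/D+\log n)
\]
for an absolute constant $C'$. If $1/r\ge n^{2C'}$, then $T\ge D\log(1/r)/(2C')$, as claimed.
\end{proof}

\section{Proofs of Section~\ref{sec:algorithms}}\label{app:algorithms}

Let $T$ be the number of visits completed before the oracle halts. We use the following consequence of optional stopping. Suppose $\Phi_t,X_t\ge0$, and suppose that in each completed round the conditional expectation of $\Phi_{t+1}+X_t$ is at most $\Phi_t$. Then $\E\sum_{t<T}X_t\le\Phi_0$. Within a round, expectations are conditional on the past and on the oracle's vector $g$.

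\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We have $\E\,s_tv_t=\sqrt{2/\pi}\,g/\|g\|$. Hence
\[
\E\|m_{t+1}-x^*\|^2\le\|m_t-x^*\|^2-\sqrt{\tfrac2\pi}\,\frac{r^2}n+\frac{r^2}{4n}\le\|m_t-x^*\|^2-\frac{r^2}{2n}.
\]
So $\E T\le2nR^2/r^2$, and the cost is $2T+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
By Theorem~\ref{thm:design}(i), Lemma~\ref{lem:measure} applies in every round. Let $a_t$ be its vector $a$, and let $e_t=b_t-a_t$.

Work in the rescaled coordinates. Let $p=\cN(x^*,r^2I)$, $S=\Sigma_p$ and $\Lambda=n\log(1/r^2)=n\log(1+R^2/(nr^2))$. Since $\|x^*\|^2+nr^2\le n$,
\[
\tr S\le d,\qquad\log\det S^{-1}=\Lambda,\qquad\KL(p\|q_0)\le\Lambda/2.
\]
The update rule gives
\begin{equation}\label{eq:KL}
\KL(p\|q_{t+1})-\KL(p\|q_t)=\log\E_{q_t}e^{-\phi(\ip{b_t}{\bar y})}+\E_p\,\phi(\ip{b_t}{\bar y}).
\end{equation}
We bound the two terms, and then the measurement error.

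\emph{Step 1: each cut removes a constant fraction of the mass.} The density $q_t$ is log-concave because $\phi$ is convex. By Borell's lemma \cite{Bor74}, any affine function $X$ of a log-concave vector satisfies $\Pr[|X|>s\,\E|X|]\le Ce^{-cs}$. Consequently $\E|X|\ge c(\E X^2)^{1/2}$, and $\E X^2e^{2|X|}\le C\,\E X^2$ whenever $\E X^2\le c$.

Now $\ip{a_t}{\bar y}$ has mean zero under $q_t$, and $\phi$ is $\frac54$-Lipschitz. By Lemma~\ref{lem:measure}(i), $\E_{q_t}\phi(\ip{b_t}{\bar y})\ge c\sigma-3\eta$. Using $e^{-z}\le1-z+z^2e^{|z|}$, we get for small $\sigma,\eta$ that
\[
\E_{q_t}e^{-\phi(\ip{b_t}{\bar y})}\le1-c\sigma+3\eta+C(\sigma+2\eta)^2.
\]
Fix $\sigma$ to be a sufficiently small absolute constant. For all sufficiently small $\eta$, the first term of \eqref{eq:KL} is then at most $-\kappa$, where $\kappa>0$ is an absolute constant.

\emph{Step 2: the neighborhood of the minimizer is rewarded.} Under $p$, the variable $\ip{a_t}{\bar y}$ is Gaussian. By the margin condition, its mean is negative and at least as large in magnitude as its standard deviation. So its mean is at most $-\|a_t\|_S/\sqrt2$, and
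\[
\E_p\phi(\ip{a_t}{\bar y})\le-\big(\tfrac1{\sqrt2}-\tfrac14\big)\|a_t\|_S\le-\tfrac25\|a_t\|_S.
\]
Replacing $a_t$ by $b_t$ on both sides costs at most $(\frac54+\frac25)\|e_t\|_S$. Therefore
\begin{equation}\label{eq:drift}
\KL(p\|q_{t+1})\le\KL(p\|q_t)-\kappa-\tfrac25\|b_t\|_S+2\|e_t\|_S.
\end{equation}

\emph{Step 3: earlier rewards pay for the error.} Let $W_0=d$ and $W_{t+1}=\rho(W_t+\|b_t\|_S)$. By \eqref{eq:U} and Minkowski's inequality, $\E_pU_t(\bar y)^2\le W_t^2$. Lemma~\ref{lem:measure}(ii) and Theorem~\ref{thm:design}(i) give
\[
\E\|e_t\|_S^2\le\frac{\eta^2}d\,\E_p\,\bar y^\top\Sigma_{\pi_t}^{-1}\bar y\le C_0\eta^2\,\frac{W_t^2}{d^2}.
\]
Choose also $\eta\le1/(10\sqrt{C_0})$, so that $2\,\E\|e_t\|_S\le W_t/(5d)$. Put $\Phi_t=\KL(p\|q_t)+W_t/5\ge0$. Since $W_{t+1}\le W_t-W_t/d+\|b_t\|_S$, inequality \eqref{eq:drift} implies
\[
\E\big[\Phi_{t+1}+\kappa+\tfrac15\|b_t\|_S\big]\le\Phi_t.
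\]
It follows that $T$ is finite almost surely, and
\begin{equation}\label{eq:total}
\E\Big[T+\sum_{t<T}\|b_t\|_S\Big]\le C(d+\Lambda).
\end{equation}

\emph{Step 4: the number of queries.} By Lemma~\ref{lem:measure}(iii), the expected total number of queries is at most
\[
Cd\ \E\sum_{t<T}\Big(1+\E_{\pi_t}\log(1+|\ip{b_t}v|)\Big).
\]
Theorem~\ref{thm:design}(ii) holds for every realization of the sequence $(b_t)$. Together with \eqref{eq:total}, it bounds this quantity by $Cd(d+\Lambda)$. There are $T+1$ visits, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With margin $r/2$, use iteration \eqref{eq:descent} if $R^2\le nr^2$, and Algorithm~\ref{alg:loc} otherwise. In both cases, the expected cost against any sign oracle is at most $N/10$ for some integer $N\le Cn^2\log(1+R^2/(nr^2))$.

Run this algorithm until its cost reaches $N$. Simulate each visit by an independent probe with $\delta=2^{-N}/(10N)$. If inconsistent answers make a step undefined, stop early. Output the best probe point, which takes at most $N$ further comparisons.

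For the analysis, couple this run with an ideal run that uses the same coins and probes. The ideal oracle halts if the probe point lies in $\cT$. Otherwise it answers exactly according to the vector $g$ of Lemma~\ref{lem:probe}. This is a sign oracle with margin $r/2$. By Markov's inequality it halts within cost $N$ with probability at least $9/10$.

Consider a visit before which the two runs agree. Condition on the past and on the algorithm's coins for this visit. The queries that it can ask within the budget form a binary decision tree with fewer than $2^N$ nodes, and this tree is independent of the probe. By Lemma~\ref{lem:probe} and a union bound, the probability that the probe point is outside $\cT$ and some answer differs is at most $1/(10N)$. There are at most $N$ visits. So with probability at least $4/5$, the real run draws a probe point in $\cT$. Since $\cT$ is a sublevel set of $f$, the output then lies in $\cT$.
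\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
Let $k'=100k$, and let $\Gamma\in\R^{n\times k'}$ have independent $\cN(0,1/k')$ entries. The singular values of a $k\times k'$ standard Gaussian matrix all lie within $\sqrt k+s$ of $\sqrt{k'}$ with probability at least $1-2e^{-s^2/2}$ \cite{DS01}. Taking $s=4$, we see that with probability at least $0.99$ the map $P\Gamma$ is onto the range of $P$, with nonzero singular values in $[\frac12,2]$.

On this event there is $z^*$ with $\|z^*\|\le2R$ and $P\Gamma z^*=Px^*$, and
\[
f(\Gamma z)=f\big(x^*+P\Gamma(z-z^*)\big).
\]
Hence $z\mapsto f(\Gamma z)$ is a $(2R,r/2)$-instance of the same type on $\R^{k'}$, with target $\{z:\Gamma z\in\cT\}$. Theorem~\ref{thm:main} gives the upper bound.

If $k$ is unknown, try the values $1,2,4,\dots$ and keep the best output. The function $k\mapsto k\log(1+R^2/(kr^2))$ is increasing, so the budgets grow geometrically. Their sum up to the first guess that is at least $k$ is therefore within a constant factor of the stated bound.

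For the lower bound, apply Theorem~\ref{thm:lower} to functions of the first $k$ coordinates.
\end{proof}

\end{document}
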